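# The Exact Price of a Non-Concave Regularizer in Online DR-Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner is often judged both by the rewards it collects and by a regularizer of its average action. We determine the optimal worst-case ratio to the best fixed action when the rewards are adversarial, nonnegative, bounded and Lipschitz, and no budget binds. For nonnegative monotone DR-submodular regularizers and unlimited computation, the ratio is exactly e/(e+1) ≈ 0.731 in expectation against an oblivious adversary. It falls to 0.716… if the learner must also have no regret on i.i.d. rewards, and to 0.659… against an adaptive adversary. These limits need no complexity assumption and already hold for linear rewards. We find the whole trade-off between the reward factor and the regularizer factor against both adversaries, for every curvature and for non-monotone regularizers over general convex sets. For an arbitrary Lipschitz regularizer, no regret against an adaptive adversary with sufficiently large rewards is possible exactly when the regularizer is concave. Finally, for a known horizon and a smooth regularizer, a gradient method attains the best polynomial-time ratio 1−1/e when the rewards and the regularizer are monotone DR-submodular.

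## 1 INTRODUCTION

Online optimization usually scores each decision by itself. Many systems also care about what their decisions add up to. An advertising platform, for example, earns revenue on every impression, while its reach depends on the overall allocation. Zuo et al. [2023] model this with the objective

$$\mathrm{REW}=\sum_{t=1}^T f_t(x_t)+T\,r(\bar x),\qquad \bar x=\frac1T\sum_{t=1}^T x_t ,$$

under a resource budget $\rho T$. They treat adversarial rewards when $r$ is concave. When $r$ is DR-submodular, they assume i.i.d. inputs and obtain the ratio $\rho e^{-\rho}$, which is $1/e$ when the budget does not bind.

This leaves a basic question: what does a non-concave regularizer cost against adversarial rewards? Without a regularizer or a budget, approximation factors in online DR-submodular optimization reflect only limits on computation or feedback, since exponential weights attains ratio 1. A regularizer creates a different obstacle. On the simplex, $r(x)=1-\prod_i(1-x_i)$ equals 1 at every vertex and about $1-1/e$ at the center. Following changing rewards spreads out the average action, whereas the fixed comparator stays at one vertex.

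We quantify this conflict exactly. For nonnegative monotone DR-submodular regularizers and no binding budget, the optimal worst-case ratios are as follows.

| Requirement | Optimal ratio | Result |
|---|---|---|
| Oblivious adversary, in expectation | $e/(e+1)\approx0.731$ | Theorem 2 |
| The same, and no regret on i.i.d. rewards | $\min_{\tau\in[0,1]}\frac{1+\tau^2}{1+e^{\tau-1}}\approx0.716$ | Theorem 3 |
| Adaptive adversary, or high probability | root of $\alpha(1+e^{-\alpha})=1$, $\approx0.659$ | Theorem 2 |
| Polynomial time, smooth $r$, monotone DR-submodular rewards | $1-1/e\approx0.632$ | Theorem 4 and known offline hardness |

The first three rows allow unlimited computation. We also prove three further results.

- For every Lipschitz regularizer and sufficiently large rewards, the minimax regret per round against adaptive adversaries converges to the largest gap between the regularizer and its concave envelope (Theorem 1).
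- We characterize all attainable pairs of factors on the rewards and on the regularizer, for every curvature and for non-monotone DR-submodular regularizers (Theorem 2).
- For monotone regularizers, these trade-offs remain exact under a budget with i.i.d. convex costs (Corollary 1).

### 1.1 RELATED WORK

**Online DR-submodular optimization.** Chen et al. [2018] studied the online problem, and Zhang et al. [2022] reached $1-1/e$ by gradient ascent on an auxiliary function. Pedramfar and Aggarwal [2024] abstract this as linearizability, which Sarkar et al. [2025] show is equivalent to an approximate Jensen inequality. Recent work sharpens the non-monotone thresholds [Aggarwal and Du, 2026; Chen et al., 2027]. These results concern additive or offline objectives.

**Non-additive objectives.** Concave functions of an average are treated by Agrawal and Devanur [2015] and Balseiro et al. [2021]. Kesselheim et al. [2026] study allocation objectives that are both concave and DR-submodular. Even-Dar et al. [2009] and Rakhlin et al. [2011] give sufficient conditions for learning global objectives. The closest work is Zuo et al. [2023]. We know of no published tight ratio for a DR-submodular regularizer with adversarial rewards.

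**Techniques.** Lemma 2 is a shifted form of the inequality of Zhang et al. [2022], and Proposition 1 extends the correlation gap bound [Calinescu et al., 2007; Agrawal et al., 2012]. Our hard regularizers come from the extremal example for that bound and from Vondrák [2013]. Randomly shrinking sets of good actions go back to Karp et al. [1990]. The steering of no-regret learners is studied by Arunachaleswaran et al. [2024]. Algorithm 2 combines the one-step-per-round greedy path of Zuo et al. with the time-dependent weights of Feldman [2021].

## 2 PRELIMINARIES

### 2.1 DR-SUBMODULAR FUNCTIONS

Vector inequalities, $x\vee y$ and $x^+$ are coordinatewise, and $\Delta_n$ is the probability simplex. A $C^1$ function $f:[0,1]^n\to\mathbb R_+$ is *DR-submodular* if $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$. It is then concave along nonnegative and nonpositive directions [Bian et al., 2017]. If $f$ is also monotone, then for $s\in[0,1]$,

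$$f(sx)\ge sf(x),\qquad f(x)\le f(x\vee y)\le f(y)+\langle\nabla f(y),x\rangle. \tag{1}$$

For $\kappa\in[0,1]$, let $\mathcal R_\kappa$ consist of the monotone DR-submodular functions of curvature at most $\kappa$, meaning $\nabla r(x)\ge(1-\kappa)\nabla r(0)$ for all $x$. Thus $\mathcal R_1$ contains all the monotone ones. Let $\mathcal R_{\rm all}$ consist of all nonnegative DR-submodular functions.

### 2.2 PROBLEM FORMULATION

The action set $\mathcal P\subseteq[0,1]^n$ is compact and convex, with diameter $D$. The regularizer $r$ is nonnegative and $L$-Lipschitz. The rewards $f_t:\mathcal P\to[0,M]$ are $G$-Lipschitz. The learner knows $\mathcal P,r,M,G$ and $T$. In round $t$ it chooses $x_t\in\mathcal P$, possibly at random, and then observes $f_t$.

An *oblivious* adversary fixes all rewards in advance. An *adaptive* adversary may choose $f_t$ as a function of $x_1,\dots,x_{t-1}$. There is no budget until Section 4.4. For $\alpha,\beta\in[0,1]$, define

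$$\mathrm{Reg}_{\alpha,\beta}=\max_{x\in\mathcal P}\Big\{\alpha\sum_t f_t(x)+\beta T r(x)\Big\}-\mathrm{REW}.$$

The pair $(\alpha,\beta)$ is *attainable* for a class if, for every $r$ in the class and all $\mathcal P,M,G$, some algorithm has $\mathbb E\,\mathrm{Reg}_{\alpha,\beta}\le o(T)$. It is attainable *with high probability* if instead $\Pr(\mathrm{Reg}_{\alpha,\beta}>\varepsilon T)\to0$ for every $\varepsilon>0$. Both bounds must be uniform over adversaries. The *optimal ratio* is the largest $\alpha$ for which $(\alpha,\alpha)$ is attainable. Constants in $O(\cdot)$ may depend on the instance but not on $T$.

We use one standard fact [Cesa-Bianchi and Lugosi, 2006]. Run exponential weights on a $1/T$-net of $\mathcal P$, which has at most $(1+2DT)^n$ points. For any uniformly bounded and Lipschitz gains $h_t$, it produces distributions $p_t$, determined by $h_1,\dots,h_{t-1}$, with

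$$\max_{x\in\mathcal P}\sum_t h_t(x)\le\sum_t\mathbb E_{v\sim p_t}h_t(v)+O(\sqrt{T\log T}). \tag{2}$$

## 3 CONCAVE AND NON-CONCAVE REGULARIZERS

An adversary can charge the learner for missing a prescribed average.

**Lemma 1.** *Let $\mathcal L\subset\mathbb R^n$ be compact and convex, and let $y\in\mathbb R^n$. There is a deterministic rule that chooses $\ell_t\in\mathcal L$ from $x_1,\dots,x_{t-1}$ such that, for every action sequence,*

$$\sum_t\langle\ell_t,y-x_t\rangle\ge T\max_{\ell\in\mathcal L}\langle\ell,y-\bar x\rangle-O(\sqrt T).$$

*For each $\varepsilon>0$ and all large $T$, there is also such a rule with error $\varepsilon T$ that has at most $N$ possible output sequences, where $N$ does not depend on $T$.*

Let $\hat r(x)=\sup\{\mathbb E\,r(X):X\in\mathcal P,\ \mathbb EX=x\}$ be the concave envelope of $r$ on $\mathcal P$.

**Theorem 1.** *Let $r$ be any nonnegative $L$-Lipschitz regularizer, and suppose that $G\ge2L$ and $M\ge2LD$.*

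*(a) Against adaptive adversaries, the minimax value of $\mathbb E\,\mathrm{Reg}_{1,\beta}$ is*

$$T\sup_{x\in\mathcal P}\big(\beta\hat r(x)-r(x)\big)\pm O(\sqrt{T\log T}).$$

*In particular, sublinear $(1,1)$-regret is possible if and only if $r$ is concave on $\mathcal P$.*

*(b) If $r$ is not concave, then $\mathcal P$ contains a segment on which, taken as the action set, even an oblivious adversary forces $\mathbb E\,\mathrm{Reg}_{1,1}=\Omega(T)$.*

## 4 DR-SUBMODULAR REGULARIZERS

### 4.1 THE EXACT TRADE-OFF

We first bound the loss from mixing a changing action with a fixed one.

**Lemma 2.** *Let $f\in\mathcal R_1$, $q\in[0,1]$ and $u,v,x\in[0,1]^n$. Put $d=\int_0^q e^{z-q}\nabla f((1-q)u+zv)\,dz$. Then*

$$(1-e^{-q})f(x)+(1-q)e^{-q}f(u)\le f(qv+(1-q)u)+\langle d,x-v\rangle .$$

For $q\in[0,1]$, define the following coefficients.

| Class | $a$ | $b$ | $\phi(q)=a+b$ |
|---|---|---|---|
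| $\mathcal R_\kappa$ | $(1-\kappa)q+\kappa(1-e^{-q})$ | $(1-q)(1-\kappa+\kappa e^{-q})$ | $1-\kappa qe^{-q}$ |
| $\mathcal R_{\rm all}$ | $0$ | $(1-q)^2$ | $(1-q)^2$ |

**Proposition 1.** *For $r$ in either class, any $u\in[0,1]^n$ and any random $X\in[0,1]^n$,*

$$r\big(q\,\mathbb EX+(1-q)u\big)\ge a\,\mathbb E\,r(X)+b\,r(u).$$

**Algorithm 1** (parameter $q$).

1. Choose $u\in\arg\max_{\mathcal P}r$.
2. Run exponential weights with gains $h_t=qf_t+ar$.
3. In round $t$, play a sample from $p_t$ with probability $q$, and otherwise play $u$.

Our main theorem says that this algorithm, together with one initial coin toss, exhausts what is possible.

**Theorem 2.** *For each class $\mathcal R_\kappa$ and for $\mathcal R_{\rm all}$, with unlimited computation:*

*(a) Against oblivious adversaries, $(\alpha,\beta)$ is attainable if and only if $\beta\le1-\alpha(1-\phi(1))$.*

*(b) Against adaptive adversaries, $(\alpha,\beta)$ is attainable if and only if $\beta\le\phi(\alpha)$. The same condition characterizes attainability with high probability, against either adversary.*

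*Attainable pairs admit regret $O(\sqrt{T\log T})$. The impossibility statements hold even for linear rewards with nonnegative coefficients, and even if the learner sees $f_t$ before choosing $x_t$.*

For $\mathcal R_1$, the two regions are $\beta\le1-\alpha/e$ and $\beta\le1-\alpha e^{-\alpha}$. Setting $\alpha=\beta$ gives 0.731… and 0.659…. With curvature $\kappa$, the oblivious ratio is $e/(e+\kappa)$. For $\mathcal R_{\rm all}$, over general convex sets, the two ratios are $1/2$ and $(3-\sqrt5)/2$.

### 4.2 STOCHASTIC AND ADVERSARIAL REWARDS TOGETHER

On i.i.d. rewards, a learner attains ratio 1 by estimating the mean reward and committing to one action. That commitment stays in the average if the rewards later change, so the two optimal guarantees cannot be combined.

**Theorem 3.** *Let*

$$\gamma=\min_{\tau\in[0,1]}\frac{1+\tau^2}{1+e^{\tau-1}}\approx0.716.$$

*For every $r\in\mathcal R_1$, one algorithm with unlimited computation has $\mathbb E\,\mathrm{Reg}_{1,1}\le O(T^{5/6})$ on i.i.d. rewards and $\mathbb E\,\mathrm{Reg}_{\gamma,\gamma}\le O(T^{5/6})$ against oblivious adversaries.*

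*For every $\gamma'>\gamma$, there is an instance with $r\in\mathcal R_1$ and linear rewards on which no algorithm has both sublinear $(1,1)$-regret on i.i.d. rewards and sublinear $(\gamma',\gamma')$-regret against oblivious adversaries.*

### 4.3 AN EFFICIENT ALGORITHM

Exponential weights takes time exponential in $n$. The next algorithm uses one gradient of $f_t$, one gradient of $r$ and one projection per round.

**Algorithm 2** (parameters $q\in(0,1]$ and $u\in\mathcal P$). Take $v_1\in\mathcal P$, $y_1=(1-q)u$ and $\eta=D/((G+L)\sqrt T)$. In round $t$:

1. Play $x_t=qv_t+(1-q)u$.
2. For concave rewards, set $d_t=q\nabla f_t(x_t)$. For DR-submodular rewards, draw $z$ uniformly from $[0,q]$ and set $d_t=qe^{z-q}\nabla f_t((1-q)u+zv_t)$.
3. Set $g_t=q(1-q/T)^{T-t}\nabla r(y_t)$.
4. Update $v_{t+1}=\Pi_{\mathcal P}(v_t+\eta(d_t+g_t))$ and $y_{t+1}=y_t+qv_t/T$.

**Theorem 4.** *Let $r\in\mathcal R_1$ have an $H$-Lipschitz gradient of norm at most $L$. Suppose that the rewards have gradients of norm at most $G$ on their domains and are either all concave, in which case set $\alpha=q$, or all in $\mathcal R_1$, in which case set $\alpha=1-e^{-q}$. Against any adaptive adversary, Algorithm 2 satisfies*

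$$\mathbb E\,\mathrm{Reg}_{\alpha,\,1-e^{-q}}+T(1-q)e^{-q}r(u)\le D(2G+L)\sqrt T+\frac{nH+r(u)}2 .$$

For $q=1$ the choice of $u$ plays no role, and the ratio is $1-1/e$. No polynomial-time algorithm with regret $\mathrm{poly}(n)T^{1-\delta}$ has a better ratio unless RP = NP. Indeed, for $f_t=0$ its average action would beat the offline threshold [Feige, 1998; Bian et al., 2017].

If $u$ maximizes $r$ and the rewards are concave, Algorithm 2 attains the adaptive boundary for $\mathcal R_1$. A coin toss between $q=1$ and always playing $u$ then gives the oblivious boundary. For example, a multilinear DR-submodular function is convex along $e_i-e_j$, so its maximum on $\Delta_n$ is at a vertex. For such monotone regularizers and linear rewards, a setting that contains our hard instances, the ratios 0.731… and 0.659… are attained efficiently from value and gradient queries.

### 4.4 RESOURCE CONSTRAINTS

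Suppose now that $0\in\mathcal P$ and that each round also reveals a convex, $G$-Lipschitz cost $c_t:\mathcal P\to[0,1]$ with $c_t(0)=0$. The learner must always keep $\sum_t c_t(x_t)\le\rho T$, for a constant $\rho\in(0,1]$.

**Corollary 1.** *(a) Suppose that the costs are i.i.d., each independent of the past and of the current action, and that the comparator ranges over $\{x\in\mathcal P:\mathbb E\,c_t(x)\le\rho\}$. Then the attainable regions for $\mathcal R_\kappa$ are exactly those of Theorem 2.*

*(b) If $r\in\mathcal R_1$ and an oblivious adversary chooses both rewards and costs, the ratio $\rho^2/(2\rho-1+e^{-\rho})$ is attainable, even against a comparator that ignores the budget.*

We do not claim that (b) is optimal for $\rho<1$.

## 5 CONCLUSION

A non-concave regularizer of the average action imposes a loss that additional computation cannot remove. We determined this loss for DR-submodular regularizers. It depends on whether the adversary adapts and on whether the learner must also be optimal on stochastic inputs. We have not determined the exact ratio under adversarial costs, the ratio for non-monotone regularizers on down-closed sets, or the best efficient guarantee for an unknown horizon.

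## A PROOF OF LEMMA 1

*Proof.* Over $k$ steps, projected gradient ascent on a set of diameter $\Lambda$, with linear gains of norm at most $\Gamma$ and step size $\Lambda/(\Gamma\sqrt k)$, has regret at most $\Lambda\Gamma\sqrt k$ [Zinkevich, 2003]. Applying it on $\mathcal L$ to the gains $\ell\mapsto\langle\ell,y-x_t\rangle$ proves the first claim.

For the second, split the rounds into $k\le T$ blocks of length at most $2T/k$ and update once per block. The regret is $O(T/\sqrt k)$. Throughout each block, output the point nearest to the current iterate in a fixed finite $k^{-1/2}$-net of $\mathcal L$. This adds $O(T/\sqrt k)$. A large constant $k$ makes the error at most $\varepsilon T$. The number of output sequences is at most the $k$th power of the size of the net. ∎

## B PROOF OF THEOREM 1

*Proof.* **Step 1: the upper bound in (a).** Play samples from exponential weights with gains $f_t+\beta r$. We have $\sum_t r(x_t)\le T\hat r(\bar x)$, so (2) gives

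$$\mathbb E\,\mathrm{Reg}_{1,\beta}\le T\,\mathbb E\big[\beta\hat r(\bar x)-r(\bar x)\big]+O(\sqrt{T\log T}).$$

**Step 2: the lower bound in (a).** Fix $y\in\mathcal P$. Apply Lemma 1 to the ball of radius $L$, and set $f_t(x)=LD+\langle\ell_t,x-y\rangle$. The rewards are affine, so averaging over comparators with mean $y$ shows that the benchmark is at least $\sum_t f_t(y)+\beta T\hat r(y)$. Hence

$$\begin{aligned}\mathrm{Reg}_{1,\beta}&\ge TL\|y-\bar x\|+T\big(\beta\hat r(y)-r(\bar x)\big)-O(\sqrt T)\\&\ge T\big(\beta\hat r(y)-r(y)\big)-O(\sqrt T).\end{aligned}$$

The error is uniform in $y$, which proves the formula. Finally, $\hat r\ge r$, with equality everywhere exactly when $r$ is concave.

**Step 3: part (b).** Take a chord above the graph of $r$ at some point, and restrict to a maximal interval on which it lies strictly above. This gives a segment $x(s)$, $s\in[0,1]$, and an affine function $\chi$ such that $\psi(s)=\chi(s)-r(x(s))$ vanishes at the endpoints and is positive between them.

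Let $\lambda=L\|x(1)-x(0)\|$, draw $\sigma$ uniformly from $\{0,1\}$, and set

$$f_t(x(s))=\max\chi-\chi(s)+\lambda(1-|s-\sigma|)\,\mathbf 1\{t>T/2\}.$$

Let $s_1,s_2$ be the learner's averages over the two halves. Its regret per round against $x(\sigma)$ is, up to $O(1/T)$,

$$\frac\lambda2|s_2-\sigma|+\psi\Big(\frac{s_1+s_2}2\Big).$$

This is nonnegative and vanishes only if $s_1=s_2=\sigma$. By compactness, it is at least a positive constant whenever $|s_1-\sigma|\ge1/2$. That event has probability at least $1/2$, because $s_1$ is independent of $\sigma$. ∎

## C PROOF OF LEMMA 2

*Proof.* Put $y(z)=(1-q)u+zv$ and $I=\int_0^q e^{z-q}f(y(z))\,dz$. Integration by parts gives

$$\langle d,v\rangle=f(y(q))-e^{-q}f(y(0))-I.$$

By (1), $\langle d,x\rangle\ge(1-e^{-q})f(x)-I$ and $f(y(0))\ge(1-q)f(u)$. Subtracting proves the claim. ∎

## D PROOF OF PROPOSITION 1

*Proof.* Write $v=\mathbb EX$. For $\kappa=1$, apply Lemma 2 with $x=X$ and take expectations. The inner product has mean zero.

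For general $\kappa$, we may assume $r(0)=0$, because $a+b\le1$. Put $g(x)=r(x)-(1-\kappa)\langle\nabla r(0),x\rangle$. Then $g\in\mathcal R_1$, and (1) gives $g\le\kappa r$. Since $r-g$ is linear, the case $\kappa=1$ applied to $g$ yields

$$\begin{aligned}r(qv+(1-q)u)\ge{}& q\,\mathbb E\,r(X)+(1-q)r(u)\\&-(q-1+e^{-q})\,\mathbb E\,g(X)-(1-q)(1-e^{-q})g(u).\end{aligned}$$

Substituting $g\le\kappa r$ gives the stated coefficients.

For $r\in\mathcal R_{\rm all}$, the function $F(s,t)=r(u+s(v-u)^+-t(u-v)^+)$ is nonnegative and separately concave on $[0,1]^2$. Therefore

$$r(qv+(1-q)u)=F(q,q)\ge(1-q)F(0,q)\ge(1-q)^2r(u).\qquad∎$$

## E PROOF OF THEOREM 2

*Proof.* In every case, $\phi$ is convex and 2-Lipschitz on $[0,1]$, with $\phi(0)=1$. We proceed in four steps.

**Step 1: attainability.** In Algorithm 1, condition on the past and on $f_t$. The mean of $x_t$ is $q\,\mathbb E_{p_t}v+(1-q)u$, and the mean of $f_t(x_t)$ is at least $q\,\mathbb E_{p_t}f_t$. By Azuma's inequality, with probability $1-1/T$, both $\sum_t x_t$ and $\sum_t f_t(x_t)$ are within $O(\sqrt{T\log T})$ of the sums of their conditional means.

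On this event, apply Proposition 1 to $X\sim\frac1T\sum_t p_t$ and use that $r$ is Lipschitz:

$$\mathrm{REW}\ge\sum_t\mathbb E_{p_t}[qf_t+ar]+bTr(u)-O(\sqrt{T\log T}). \tag{3}$$

By (2) and the choice of $u$, we get $\mathrm{Reg}_{q,\phi(q)}\le O(\sqrt{T\log T})$ with high probability, and hence in expectation. This proves sufficiency in (b).

For (a), use $q=1$ with probability $\alpha$ and $q=0$ otherwise. An oblivious adversary presents the same rewards in both cases. We may therefore average the two guarantees for each comparator, which gives the pair $(\alpha,\ \alpha\phi(1)+1-\alpha)$.

**Step 2: the hard regularizers.** For $\mathcal R_\kappa$, take $\mathcal P=\Delta_n$ and

$$r(z)=(1-\kappa)\sum_i z_i+\kappa\Big(1-\prod_i(1-z_i)\Big).$$

For $\mathcal R_{\rm all}$, take $r(z,z')=\sum_i z_i(1-z_i')$ and $\mathcal P=\{(z,\mathbf 1-z):z\in\Delta_n\}$. Identifying this action set with $\Delta_n$ gives $r(z)=\sum_i z_i^2$. Both regularizers equal 1 at every vertex.

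Let $w,u\ge0$ satisfy $\|w+u\|_1\le1$ and $\|w\|_\infty\le\varepsilon$. Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. Also,

$$0\le e^{-w_i}(1-u_i)-(1-w_i-u_i)\le w_i^2/2+w_iu_i\le\varepsilon(w_i+u_i).$$

Since $\prod_i(1-u_i)\ge1-\|u\|_1$, it follows that

$$\prod_i(1-w_i-u_i)\ge(1-\|u\|_1)\,e^{-\|w\|_1}-\varepsilon. \tag{4}$$

Moreover, $\sum_i(w_i+u_i)^2\le\|u\|_1^2+2\varepsilon$. For either regularizer we conclude that

$$z\in\Delta_n,\quad 0\le w\le z,\quad\|w\|_\infty\le\varepsilon\quad\Longrightarrow\quad r(z)\le\phi(\|w\|_1)+2\varepsilon. \tag{5}$$

**Step 3: necessity in (a).** Fix $k\ge2$ and index the $n=k^k$ coordinates by strings in $[k]^k$. Draw a uniform string $i^*$. For $0\le j\le k$, let $S_j$ be the set of strings that agree with $i^*$ in their first $j$ symbols. Split the rounds into phases $j=0,\dots,k-1$, each of length at most $2T/k$. In phase $j$, the reward is

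$$f_t(z)=K\sum_{i\in S_j}z_i,\qquad K=1-\phi(1).$$

The vertex $e_{i^*}$ earns $K$ in every round, so the benchmark is at least $(\alpha K+\beta)T$.

Let $z^j$ be the sum of the actions in phase $j$, divided by $T$. Define $w_i=z_i^j$ for $i\in S_j\setminus S_{j+1}$, and $w_{i^*}=0$. The sets $S_j\setminus S_{j+1}$ are disjoint, so $w$ is well defined. It satisfies $w\le\bar x$ and $\|w\|_\infty\le2/k$. Put $Q=\|w\|_1$.

Symbol $j+1$ of $i^*$ is independent of everything the learner sees through phase $j$, including the current reward. Thus $\mathbb E\sum_{i\in S_{j+1}}z_i^j\le\mathbb E\|z^j\|_1/k$. Summing over the phases gives

$$\frac1T\,\mathbb E\sum_t f_t(x_t)\le K\,\mathbb EQ+\frac Kk. \tag{6}$$

By (5) and the convexity of $\phi$,

$$r(\bar x)\le\phi(Q)+4/k\le1-KQ+4/k.$$

Adding the two bounds gives $\mathbb E\,\mathrm{REW}\le(1+5/k)T$. Some fixed $i^*$ satisfies the same bound. If $\alpha K+\beta>1$, a large $k$ therefore forces linear regret.

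**Step 4: necessity in (b).** Apply Lemma 1 with $\mathcal L=[0,2]^n$ and $y=(\alpha/n)\mathbf 1$, and let $f_t(z)=\langle\ell_t,z\rangle$. Put $w_i=\min\{\bar x_i,\alpha/n\}$ and $Q=\|w\|_1\le\alpha$. Then

$$\max_{\ell\in\mathcal L}\langle\ell,y-\bar x\rangle=2(\alpha-Q).$$

Averaging over the vertices shows that the benchmark is at least $\sum_t\langle\ell_t,y\rangle+\beta T$. By Lemma 1 and (5), every action sequence satisfies

$$\frac{\mathrm{Reg}_{\alpha,\beta}}T\ge2(\alpha-Q)+\beta-\phi(Q)-\frac2n-o(1)\ge\beta-\phi(\alpha)-\frac2n-o(1).$$

If $\beta>\phi(\alpha)$, a large $n$ forces linear regret.

For the high-probability claim, use the second rule of Lemma 1 with a small enough error. There are then $\delta>0$ and a family of at most $N$ reward sequences such that, for each fixed random seed of the learner, some sequence in the family causes regret above $\delta T$. Hence one fixed sequence does so with probability at least $1/N$, which does not vanish as $T$ grows. ∎

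## F PROOF OF THEOREM 3

*Proof.* **Step 1: the algorithm.** Play arbitrarily for $\lceil\sqrt T\rceil$ rounds, and let $f^0$ be the average of their reward functions. Then play $x^0\in\arg\max_{\mathcal P}(f^0+r)$ until the first round $t$ at which

$$\sup_{x\in\mathcal P}\Big|\sum_{j\le t}\big(f_j(x)-f^0(x)\big)\Big|>T^{5/6}.$$

Write this round as $\tau T$, with $\tau=1$ if there is none, and put $s=e^{\tau-1}$. If $\tau<1$, toss one coin.

- With probability $\gamma$, play samples from a fresh run of exponential weights with gains $f_t+\frac{1-s}{1-\tau}r$.
- Otherwise, play a fixed maximizer of $v\mapsto r(\tau x^0+(1-\tau)v)$ until the end.

At a total cost of $O(T^{5/6})$, we may treat the first $\tau T$ actions as $x^0$ and their rewards as $f^0$. We omit these errors below. In particular, $\tau=1$ gives $\mathrm{Reg}_{1,1}\le O(T^{5/6})$.

For i.i.d. rewards, apply Hoeffding's inequality with a union bound over rounds and over a $1/T$-net. With probability $1-1/T$, the monitored quantity stays $O(T^{3/4}\sqrt{\log T})$. Then $\tau=1$ for large $T$, which proves the i.i.d. guarantee.

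**Step 2: oblivious rewards.** Here $\tau$ and $x^0$ are deterministic, and we may assume $\tau<1$. Fix a comparator $x$. Write $A=r(x^0)$, $B=r(x)$ and $F=\frac1T\sum_{t>\tau T}f_t(x)$.

In the first branch, apply Proposition 1 with $q=1-\tau$, $u=x^0$ and $X$ uniform on the later actions. Together with (2), it shows that the expected value per round is at least

$$\tau f^0(x^0)+F+(1-s)B+\tau sA.$$

For the second branch, put $y=\tau x^0$. Monotonicity, concavity along $(x-y)^+$ and (1) give

$$r(y+(1-\tau)x)\ge\tau r(y)+(1-\tau)r(x\vee y)\ge\tau^2A+(1-\tau)B.$$

Staying at $x^0$ is also allowed. So this branch earns at least $\tau f^0(x^0)+m$ per round, where $m=\max\{A,\ \tau^2A+(1-\tau)B\}$.

Average the two branches and subtract the target $\gamma(\tau f^0(x)+F+B)$. It remains to show that

$$\Psi=\tau\big(f^0(x^0)-\gamma f^0(x)\big)+(1-\gamma)m-\gamma s(B-\tau A)\ge0.$$

The choice of $x^0$ gives $f^0(x^0)-f^0(x)\ge B-A$. We also have $s\ge\tau$. Since $s(1-\tau)\le1/e$ and $\gamma\le e/(e+1)$, the number $\delta=1-\gamma-\gamma s(1-\tau)$ is nonnegative.

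If $A\ge B$, use $f^0(x^0)\ge\gamma f^0(x^0)$ and $m\ge A$ to obtain

$$\Psi\ge\gamma(s-\tau)(A-B)+\delta A\ge0.$$

If $A\le B$, use $\gamma f^0(x)\le f^0(x)$ to obtain

$$\Psi\ge\tau(B-A)+(1-\gamma)m-\gamma s(B-\tau A).$$

The right side is piecewise linear in $A\in[0,B]$, with its only breakpoint at $B/(1+\tau)$. To the left of the breakpoint its slope is $\tau(-1+(1-\gamma)\tau+\gamma s)\le0$. Its minimum is therefore at the breakpoint or at $A=B$. The two values are

$$\frac{B}{1+\tau}\big(1+\tau^2-\gamma(1+s)\big)\ge0\qquad\text{and}\qquad\delta B\ge0.$$

**Step 3: impossibility.** Let $\tau$ attain the minimum that defines $\gamma$. Then $\tau<1$. Put $s=e^{\tau-1}$ and $\theta=1/(1+\tau)$. On the simplex with coordinates $0,1,\dots,k^k$, take

$$r(z)=1-(1-\theta z_0)\prod_{i\ge1}(1-z_i),\qquad f^0(z)=(1-\theta+1/k)z_0.$$

Since $r(z)\le\theta z_0+1-z_0$, we have $f^0(z)+r(z)\le1+z_0/k$, with equality at $e_0$. The constant sequence $f^0$ is i.i.d. A learner with sublinear $(1,1)$-regret on it must therefore put expected total mass $o(T)$ outside coordinate 0.

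Now present $f^0$ for $\lfloor\tau T\rfloor$ rounds. On the remaining rounds, use the phases of Appendix E, Step 3, on the coordinates $i\ge1$, with

$$K=\frac{\theta(s-\tau)}{1-\tau}\in[0,1].$$

Up to $o(1)$, the vertex $e_{i^*}$ earns $1+K(1-\tau)=\theta(1+s)$ per round.

The learner's initial actions have the same law as on the constant sequence. Replacing them by $e_0$ changes its expected value by $o(T)$. Define $w$ and $Q$ from the later phases as before. Let $\mu$ be the later mass on coordinate 0 and let $\nu$ be the remaining mass, both divided by $T$. Ignoring $O(1/T)$ rounding, $Q+\mu+\nu=1-\tau$. Using $1-\theta\tau=\theta$ and (4),

$$1-r(\bar x)\ge\theta(1-\mu)(1-\nu)e^{-Q}-\frac2k\ge\theta(\tau+Q)e^{-Q}-\frac2k\ge\theta\tau+KQ-\frac2k.$$

The last step holds because $(\tau+Q)e^{-Q}$ is concave on $[0,1-\tau]$ and so lies above its chord. Applying (6) to the later rounds, we obtain

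$$\frac{\mathbb E\,\mathrm{REW}}T\le\tau(1-\theta)+1-\theta\tau+\frac4k+o(1)=\theta(1+\tau^2)+\frac4k+o(1).$$

Since $(1+\tau^2)/(1+s)=\gamma$, a large $k$ rules out any given $\gamma'>\gamma$. ∎

## G PROOF OF THEOREM 4

*Proof.* **Step 1: the regularizer.** Every $y_t$ lies in the cube, and $y_{T+1}=\bar x$. For any $x\in\mathcal P$, smoothness and (1) give

$$r(x)-r(y_{t+1})\le\Big(1-\frac qT\Big)\big(r(x)-r(y_t)\big)+\frac qT\langle\nabla r(y_t),x-v_t\rangle+\frac{nH}{2T^2}.$$

Unroll this recursion, using $r(y_1)\ge(1-q)r(u)$ and $e^{-q}-\frac1{2T}\le(1-q/T)^T\le e^{-q}$. We get

$$T\big[(1-e^{-q})r(x)+(1-q)e^{-q}r(u)-r(\bar x)\big]\le\sum_t\langle g_t,x-v_t\rangle+\frac{nH+r(u)}2. \tag{7}$$

**Step 2: the rewards.** Let $\bar d_t$ be the mean of $d_t$ given the past and $f_t$. Then

$$\alpha f_t(x)-f_t(x_t)\le\langle\bar d_t,x-v_t\rangle. \tag{8}$$

For DR-submodular rewards this follows from Lemma 2. For concave rewards it follows from $qf_t(x)\le f_t(qx+(1-q)u)$ and the gradient inequality at $x_t$.

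**Step 3: combining the bounds.** Gradient ascent guarantees $\sum_t\langle d_t+g_t,x-v_t\rangle\le D(G+L)\sqrt T$ for all $x\in\mathcal P$. The vectors $\bar d_t-d_t$ are martingale differences with second moment at most $G^2$, so

$$\mathbb E\max_x\sum_t\langle\bar d_t-d_t,x-v_t\rangle=\mathbb E\max_x\Big\langle\sum_t(\bar d_t-d_t),x-v_1\Big\rangle\le DG\sqrt T.$$

Adding (7) to the sum of (8), maximizing over $x$ and taking expectations proves the theorem. ∎

## H PROOF OF COROLLARY 1

*Proof.* (a) For necessity, take zero costs and enlarge the hard action set to $\{z\ge0:\sum_i z_i\le1\}$. The rewards and the regularizer are monotone, so padding each action to a point of $\Delta_n$ can only help the learner. The constructions of Appendix E apply to the padded actions.

For sufficiency, play 0 for $\lceil T^{2/3}\rceil$ rounds and let $\hat c$ be the average cost function. Put $\varepsilon=T^{-1/4}$. By Hoeffding's inequality on a net, $\hat c$ is uniformly within $\varepsilon$ of $\mathbb E\,c_t$ with probability $1-O(1/T)$.

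On this event, the convex set $\mathcal P'=\{x\in\mathcal P:\hat c(x)\le\rho-2\varepsilon\}$ contains $(1-3\varepsilon/\rho)x$ for every feasible comparator $x$. Each point of $\mathcal P'$ has mean cost at most $\rho-\varepsilon$. Run the algorithm of Theorem 2 on $\mathcal P'$, switching to 0 if less than one unit of budget remains. By Azuma's inequality, this switch has probability $O(1/T)$. The additional regret is $O(T^{3/4})$.

(b) Run Algorithm 1 with $q=\rho$ and with $u$ replaced by 0, allowing at most $\lfloor\rho T\rfloor$ nonzero actions. The cap enforces the budget and affects $O(\sqrt T)$ rounds in expectation. By (3), this attains $(\rho,1-e^{-\rho})$.

Alternatively, always playing $\rho u$ for a maximizer $u$ of $r$ respects the budget by convexity, and attains $(0,\rho)$ by (1). Choosing the first strategy with probability $\rho/(2\rho-1+e^{-\rho})$ makes both factors equal to the stated ratio. ∎
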